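# UNIFORM RATES OF CONVERGENCE FOR DYKSTRA-TYPE ALGORITHMS: POLYHEDRAL APPROXIMATION AND LINEAR PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Let $K$ be a nonempty intersection of finitely many closed half-spaces in a Hilbert space. Dykstra's algorithm converges geometrically to the nearest point $P_K(x)$, but only after a delay which cannot be bounded in terms of the normals. We remove this delay by running short copies of the algorithm side by side and letting them exchange data. With an accelerated simultaneous iteration in each copy, the approximation $\xi_n$ obtained after $n$ sweeps through the half-spaces satisfies

$$\|\xi_n-P_K(x)\|\le 4e^{-n/(120\kappa)}\|x-P_K(x)\|.$$

Here $\kappa$ is a condition number of the normals alone, and the algorithm is given bounds for its two factors. The $n$th sweep is shared by at most $1+n/(100\kappa)$ copies. Thus relative accuracy $\varepsilon$ takes $O(\kappa\log(1/\varepsilon))$ sweeps and the arithmetic of $O(\kappa\log^2(1/\varepsilon))$ Dykstra cycles. In a natural class of methods, the number of sweeps is best possible up to an absolute constant. The same upper bounds hold, with accuracy measured as backward error, for solvable linear programs and for separable convex programs having a primal-dual solution.

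*AMS subject classification:* Primary 41A65; Secondary 65K05, 90C05, 90C25.

*Key Words:* Dykstra's algorithm, Hildreth's algorithm, a priori error bounds, stalling, best approximation from polyhedra, first-order methods, isotone regression, linear programming.

## 1 Introduction

Dykstra's algorithm [12], [6] computes the best approximation to $x$ from an intersection of convex sets by projecting onto one set at a time. When the sets are half-spaces $\{z\mid\langle z,f_i\rangle\le c_i\}$, Deutsch and Hundal [11] proved that its iterates satisfy $\|x_n-P_K(x)\|\le\rho\gamma^n$, where $\gamma<1$ is bounded in terms of angles among the $f_i$ (see also [17]). Their aim was an a priori error bound. However, $\rho$ depends on the unknown time at which the iterates settle near their limit, so the estimate does not tell how many steps suffice.

For two half-spaces they obtained more. Unless the algorithm is finite, the *relative* error obeys a geometric bound which depends only on the angle. Such bounds are familiar for linear equations, where the matrix alone determines how many iterations suffice. We ask whether the same is possible for any number of inequalities.

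For Dykstra's algorithm itself it is not. Take the half-lines $z\le 1/m$ and $z\le0$ in $\mathbb R$, and $x=1$. Then $x_{2m-1}=1/m$, although the limit is $0$ and the normals do not depend on $m$. This "stalling" was studied by Bauschke, Burachik, Herman, and Kaya [3].

Global geometric estimates are known [25], [21], but their constants depend on $x$ or on the $c_i$. Park [22] has determined the sharp one-cycle contraction factor of the dual energy for given sets, and this factor need not be less than one. Accelerated dual methods [4] give bounds depending only on the normals, but these decrease only like $1/n$.

The same difficulty occurs in first-order methods for linear programming. Restarted primal-dual methods [2], [19] converge geometrically, at a rate depending on the right-hand side and the cost vector. Cole, Hertrich, Tao, and Végh [8] removed this dependence, apart from logarithms. Their number of gradient steps is cubic in a circuit imbalance measure of the matrix and cubic in the logarithm of the accuracy, with further polynomial factors in the dimensions. This is the closest earlier result known to us.

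In this paper we show that, in the worst case for a given condition number $\kappa$, inequalities require only a constant multiple of the number of passes through the data that equations require. We maintain several approximate solutions. Each is the exact solution of a problem in which both the half-spaces and the point $x$ have been moved. In some the half-spaces have moved very little, and in others the point has. Take the half-spaces and multipliers from one of the first kind, and the point and iterate from one of the second kind. The resulting problem has a solution close to these starting values, so a short run makes a definite amount of progress.

In section 2 we prove this exchange property (Theorem 2.2). In section 3 we arrange the exchanges in a triangular table (Theorem 3.1). Filling the table with ordinary Dykstra cycles gives a geometric bound which depends only on the normals (Theorem 3.4). In section 4 an accelerated iteration gives the main result, Theorem 4.1, together with a matching lower bound. Section 5 contains applications to isotone regression and to quadratic, linear, and separable convex programming. For linear programming the work is linear in the condition number and quadratic in the logarithm.

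The rates are geometric in the number of sweeps, and a sweep is shared by $O(\log(1/\varepsilon))$ runs. In total arithmetic our upper and lower bounds therefore differ by one factor $\log(1/\varepsilon)$. We do not know whether this factor can be removed.

Several ingredients have antecedents. Theorem 2.2 is a proximity theorem in the tradition of [9] and [16]. Scaling primal and dual accuracy separately goes back at least to the double scaling method for network flows [1]. Approximate linear programming solvers are turned into accurate ones in [14], [10], and [8]. The inner iteration of section 4 is also known. What we believe to be new is the table, which prevents the perturbations from accumulating, and the rates that follow from it.

## 2 General Definitions and Lemmas

Let $f_1,\dots,f_r$ be nonzero elements of a real Hilbert space $X$, and put

$$Az:=(\langle z,f_1\rangle,\dots,\langle z,f_r\rangle),\qquad A^*y=\sum_{i=1}^r y_if_i .$$

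The space $\mathbb R^r$ has the Euclidean norm and the coordinatewise order. For $c,p\in\mathbb R^r$ let

$$K(p):=\{z\in X\mid Az\le c+p\},\qquad K:=K(0)\ne\emptyset,\qquad x_\infty:=P_K(x).$$

None of the projection algorithms below changes the component of $x$ orthogonal to the $f_i$. *We therefore assume that $X=\operatorname{span}\{f_1,\dots,f_r\}$*, so that $A$ is injective.

Call $B\subset\{1,\dots,r\}$ a **basis** if $\{f_i\mid i\in B\}$ is a basis of $X$, and let $A_Bz:=(\langle z,f_i\rangle)_{i\in B}$. Define

$$\chi:=\max_B\|A_B^{-1}\|,\qquad \kappa:=\|A\|\chi\ge1. \tag{2.0.1}$$

For independent normals, $\kappa$ is the usual condition number of $A$. Throughout the algorithms and their error bounds, $\|A\|$ and $\chi$ may be replaced by upper bounds.

**Remark.** For unit normals, $\chi$ is controlled by angles. Let $s$ be the smallest nonzero sine of an angle between one $f_i$ and the span of some of the others. The columns of $A_B^{-1}$ form the dual basis, and their norms are reciprocals of such sines. Hence $\chi\le\sqrt{\dim X}/s$, while $\|A\|\le\sqrt r$.

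It costs nothing to treat a more general problem. Let $\mu\ge0$, $w\in X$, and let $g_1,\dots,g_r$ be closed proper convex functions on $\mathbb R$. Consider

$$\text{minimize}\quad \frac\mu2\|z\|^2-\langle w,z\rangle+\sum_{i=1}^r g_i(\langle z,f_i\rangle). \tag{2.0.2}$$

A **certificate** is a quadruple $(z,y;p,q)$, with $z,q\in X$ and $y,p\in\mathbb R^r$, such that

$$y_i\in\partial g_i(\langle z,f_i\rangle-p_i)\quad(i=1,\dots,r),\qquad \mu z-w+A^*y=q. \tag{2.0.3}$$

Thus $(z,y)$ is an exact primal-dual solution of (2.0.2) after $g_i$ is translated by $p_i$ and $w$ is replaced by $w+q$.

By the **projection problem** we mean the case in which $\mu=1$, $w=x$, and $g_i$ is the indicator function of $(-\infty,c_i]$. Then (2.0.3) says that $z=P_{K(p)}(x+q)$ with multiplier $y$.

The first lemma is known (see [5], [23], [24]).

**Lemma 2.1.** *If $D$ is a diagonal matrix with positive diagonal and $\mu\ge0$, then*

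$$\|(\mu I+A^*DA)^{-1}A^*D\|\le\chi .$$

*Proof.* Write $A$ as a matrix in an orthonormal basis of $X$. Cramer's rule and the Cauchy–Binet formula give

$$(A^*DA)^{-1}A^*Dp=\frac{\sum_B\det D_B\,(\det A_B)^2\,A_B^{-1}p_B}{\sum_B\det D_B\,(\det A_B)^2}.$$

This is a convex combination of vectors of norm at most $\chi\|p\|$, which proves the case $\mu=0$. For $\mu>0$, multiply on the left by $(\mu I+A^*DA)^{-1}A^*DA$, which has norm at most one. ∎

**Theorem 2.2.** *Let $(z',y';p',q')$ and $(z'',y'';p'',q'')$ be certificates. Then there is a certificate $(z,y;p',q'')$ with*

$$\|z-z''\|\le\chi\|p'-p''\|,\qquad \|y-y'\|\le\chi\|q'-q''\|. \tag{2.2.1}$$

It is essential that the first estimate does not involve $q'-q''$, and that the second does not involve $p'-p''$.

*Proof.* **Case 1:** each $\partial g_i$ is a function on $\mathbb R$ whose difference quotients lie in $[\tau,1/\tau]$ for some $\tau>0$.

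The perturbed objective is then differentiable and strongly convex, so a certificate $(z,y;p',q'')$ exists. For a positive diagonal matrix $D$ of difference quotients,

$$y-y''=D\big(A(z-z'')-(p'-p'')\big),\qquad \mu(z-z'')+A^*(y-y'')=0.$$

Hence $z-z''=(\mu I+A^*DA)^{-1}A^*D(p'-p'')$. For another such matrix $\tilde D$,

$$y-y'=\tilde DA(z-z'),\qquad \mu(z-z')+A^*(y-y')=q''-q'.$$

Hence $y-y'=\tilde DA(\mu I+A^*\tilde DA)^{-1}(q''-q')$. Lemma 2.1 and its adjoint give (2.2.1).

**Case 2:** the $g_i$ are arbitrary.

For $0<\tau<1$, apply the map $L_\tau(s,v):=(s+\tau v,\ v+\tau s)$ to the graph of $\partial g_i$. Since $\partial g_i$ is maximal monotone, $s+\tau v$ takes each real value exactly once on this graph. The image is therefore the graph of a function on $\mathbb R$. Increments of $s$ and $v$ never have opposite signs, so the difference quotients of this function lie in $[\tau,1/\tau]$. Its primitive $g_i^\tau$ satisfies the hypothesis of Case 1.

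With $s':=Az'-p'$, the quadruple

$$(z',\ y'+\tau s';\ p'-\tau y',\ q'+\tau A^*s')$$

is a certificate for the functions $g_i^\tau$, and it tends to $(z',y';p',q')$ as $\tau\to0$. Modify the second certificate in the same way and apply Case 1. The resulting pairs $(z^\tau,y^\tau)$ are bounded by (2.2.1), so they have a cluster point $(z,y)$ as $\tau\to0$. Since $L_\tau^{-1}\to I$ and the graph of each $\partial g_i$ is closed, $(z,y;p',q'')$ satisfies (2.0.3). The estimates pass to the limit. ∎

**Corollary 2.3.** *In the projection problem,*

(1) *there is a certificate $(x_\infty,y^*;0,0)$ with $\|y^*\|\le\chi\|x-x_\infty\|$;*

(2) *every certificate $(z,y;p,q)$ satisfies $\|z-x_\infty\|\le\chi\|p\|+\|q\|$.*

*Proof.* For (1), apply Theorem 2.2 to $(x_\infty,0;0,x_\infty-x)$ and $(x,0;(Ax-c)^+,0)$. For (2), apply it to $(x_\infty,y^*;0,0)$ and $(z,y;p,q)$. This gives $\|P_K(x+q)-z\|\le\chi\|p\|$, and $P_K$ is nonexpansive. ∎

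## 3 A Uniform Rate for $r$ Closed Half-Spaces

A **sweep** is one pass through $f_1,\dots,f_r$ in order. A **run** keeps a bounded number of vectors in $X$ and in $\mathbb R^r$. When $f_i$ is presented, it performs a bounded number of inner products and vector updates with $f_i$. Independent runs may share a sweep. The **work** of an algorithm is the sum, over its runs, of the number of sweeps each one uses. A unit of work is thus comparable to one cycle of Dykstra's algorithm, or to one multiplication by $A$ and one by $A^*$.

A **rough solver** $\mathcal S$ is a run which takes a quadruple $(z,y;p,q)$, not necessarily a certificate, and a number $\omega>0$. We require the following. Whenever there are a certificate $(\bar z,\bar y;p,q)$ and a number $R\ge0$ with

$$\|z-\bar z\|\le R,\qquad\|y-\bar y\|\le\omega R, \tag{3.0.1}$$

the output is a certificate $(\hat z,\hat y;\hat p,\hat q)$ with

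$$\chi\|\hat p-p\|\le R/9,\qquad\chi\|\hat q-q\|\le\omega R/9. \tag{3.0.2}$$

The solver is not told $R$. Only a fixed accuracy is required, so a sublinearly convergent method will serve.

Given $z^0\in X$, $y^0\in\mathbb R^r$, and $\omega_0>0$, we define a **table** of entries $E_{ij}=(z_{ij},y_{ij};p_{ij},q_{ij})$. If $i\le0$ or $j\le0$, let $E_{ij}:=(z^0,y^0;0,0)$. For $i,j\ge1$, let

$$E_{ij}:=\mathcal S\big(z_{i-2,j+1},\ y_{i+1,j-2};\ p_{i+1,j-2},\ q_{i-2,j+1}\big),\qquad\text{with }\ \omega=2^{i-j}\omega_0 . \tag{3.0.3}$$

Both parents of $E_{ij}$ have index sum $i+j-1$. All entries with the same index sum can therefore be computed in the same sweeps. We need only the diagonal entries $E_{kk}$, so we compute only the entries with $i\equiv j\pmod 3$.

**Theorem 3.1.** *Suppose there is a certificate $(z^*,y^*;0,0)$ with $\|z^0-z^*\|\le R_0$ and $\|y^0-y^*\|\le\omega_0R_0$. Then for all $i,j\ge1$, the entry $E_{ij}$ is a certificate and*

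$$\chi\|p_{ij}\|\le2^{-i}R_0,\qquad\chi\|q_{ij}\|\le2^{-j}\omega_0R_0. \tag{3.1.1}$$

*If $\mathcal S$ uses at most $N$ sweeps, then $E_{kk}$ is obtained in at most $(2k-1)N$ sweeps, with at most $k$ runs at a time and total work at most $k^2N$.*

*Proof.* We use induction on $i+j$. Let $(z',y';p',q')$ be $E_{i+1,j-2}$ if $j\ge3$, and $(z^*,y^*;0,0)$ otherwise. Let $(z'',y'';p'',q'')$ be $E_{i-2,j+1}$ if $i\ge3$, and $(z^*,y^*;0,0)$ otherwise. Both are certificates. In every case the perturbations passed to $\mathcal S$ in (3.0.3) are $p'$ and $q''$, and

$$\chi\|p'\|\le2^{-i-1}R_0,\qquad\chi\|q''\|\le2^{-j-1}\omega_0R_0. \tag{3.1.2}$$

Let $(\bar z,\bar y;p',q'')$ be the certificate given by Theorem 2.2, and put

$$R:=(2^{2-i}+2^{-i-1})R_0=\tfrac92\,2^{-i}R_0. \tag{3.1.3}$$

If $i\ge3$, then $\|z_{i-2,j+1}-\bar z\|\le\chi\|p''\|+\chi\|p'\|\le R$. If $i\le2$, then $z_{i-2,j+1}=z^0$ and

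$$\|z^0-\bar z\|\le\|z^0-z^*\|+\|z^*-\bar z\|\le R_0+\chi\|p'\|\le R.$$

The same argument, using the second estimate in (2.2.1), gives

$$\|y_{i+1,j-2}-\bar y\|\le\tfrac92\,2^{-j}\omega_0R_0=\omega R.$$

Thus (3.0.1) holds, and $E_{ij}$ is a certificate. By (3.0.2) and (3.1.2),

$$\chi\|p_{ij}\|\le2^{-i-1}R_0+R/9=2^{-i}R_0,\qquad \chi\|q_{ij}\|\le2^{-j-1}\omega_0R_0+\omega R/9=2^{-j}\omega_0R_0 .$$

This completes the induction.

To reach $E_{kk}$ we treat the index sums $m+1$ for $m=1,\dots,2k-1$. At most $\lceil m/3\rceil\le k$ entries are computed for each, and $\sum_{m=1}^{2k-1}\lceil m/3\rceil\le\sum_{m=1}^{2k-1}\lceil m/2\rceil=k^2$. ∎

In the projection problem we always take $z^0=x$, $y^0=0$, and $\omega_0=\chi$. Let $\xi_n$ be the last point $z_{kk}$ completed within $n$ sweeps, where $z_{00}=x$.

**Corollary 3.2.** *In the projection problem, if $\mathcal S$ uses at most $N$ sweeps, then*

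$$\|z_{kk}-x_\infty\|\le2^{1-k}\|x-x_\infty\|\qquad\text{and}\qquad\|\xi_n-x_\infty\|\le4\cdot2^{-n/(2N)}\|x-x_\infty\|.$$

*Proof.* By Corollary 2.3(1), Theorem 3.1 applies with $R_0=\|x-x_\infty\|$. Corollary 2.3(2) then gives the first estimate. For the second, note that $n$ sweeps reach at least $k=\lfloor n/(2N)\rfloor$. ∎

We next show that Dykstra's algorithm provides a rough solver. *For the rest of this section assume $\|f_i\|=1$.* Let $G:=AA^*$ be the Gram matrix, let $U$ be its strictly upper triangular part, and put $\ell:=\max\{1,\|U\|\}\le r$.

Apply Dykstra's algorithm to a point $x'$ and the half-spaces defining a nonempty $K(p)$. Its residuals have the form $\lambda_if_i$ with $\lambda_i\ge0$, and its current iterate is $x'-A^*\lambda$. The step for the $i$th half-space is

$$\lambda_i\leftarrow\big(\lambda_i+\langle x'-A^*\lambda,f_i\rangle-c_i-p_i\big)^+ \tag{3.2.1}$$

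(see [11; Lemmas 2.2 and 2.5]). We allow any starting vector $\lambda^{(0)}\ge0$. Let $\lambda^{(m)}$ and $x^{(m)}$ be the values after $m$ cycles, and put $\delta_m:=\lambda^{(m)}-\lambda^{(m-1)}$.

**Lemma 3.3.** (1) *For $m\ge1$, $x^{(m)}$ is the projection of $x'$ onto $K(p-U\delta_m)$, with multiplier $\lambda^{(m)}$.*

(2) *If $\lambda^\circ$ is any multiplier for $z^\circ:=P_{K(p)}(x')$, then*

$$\sum_{m\ge2}\|\delta_m\|^2\le\ell^2\|\lambda^{(0)}-\lambda^\circ\|^2 .$$

*Proof.* The iterate after step $i$ of cycle $m$ is $x^{(m)}+\sum_{j>i}(\delta_m)_jf_j$. By (3.2.1), the vector

$$s_m:=c+p-Ax^{(m)}-U\delta_m$$

satisfies $s_m\ge0$ and $\langle s_m,\lambda^{(m)}\rangle=0$. This proves (1).

Let $\Phi(\lambda):=\frac12\|x'-A^*\lambda\|^2+\langle c+p,\lambda\rangle$. Step (3.2.1) minimizes $\Phi$ over $\lambda_i\ge0$ (cf. [13]), and $\partial^2\Phi/\partial\lambda_i^2=1$. So cycle $m$ decreases $\Phi$ by at least $\frac12\|\delta_m\|^2$. Put $s^\circ:=c+p-Az^\circ$ and $h_m:=\lambda^{(m)}-\lambda^\circ$. Since $s^\circ\ge0$ and $\langle s^\circ,\lambda^\circ\rangle=0$,

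$$\Phi(\lambda^{(m)})-\Phi(\lambda^\circ)=\langle s^\circ,h_m\rangle+\tfrac12\langle Gh_m,h_m\rangle\ge0 .$$

Now $s_1=s^\circ+(G-U)h_1+Uh_0$, and $\langle(G-U)h,h\rangle=\frac12\langle Gh,h\rangle+\frac12\|h\|^2$ for every $h$. Therefore

$$0\ge-\langle s_1,\lambda^\circ\rangle=\langle s_1,h_1\rangle=\Phi(\lambda^{(1)})-\Phi(\lambda^\circ)+\tfrac12\|h_1\|^2+\langle Uh_0,h_1\rangle .$$

It follows that $\Phi(\lambda^{(1)})-\Phi(\lambda^\circ)\le\frac12\|Uh_0\|^2$. Summing the decreases over $m\ge2$ gives (2). ∎

Define $\mathcal S_1$ as follows. Given $(z,y;p,q)$ and $\omega$, put

$$\nu:=\frac{\omega}{10\chi},\qquad x':=\frac{x+q+\nu z}{1+\nu},\qquad\lambda^{(0)}:=\frac{y^+}{1+\nu},\qquad N_1:=\lceil99^2(\chi\ell)^4\rceil .$$

Perform $N_1+1$ cycles of (3.2.1). Choose $m\in\{2,\dots,N_1+1\}$ with $\|\delta_m\|$ least, and return

$$\hat z:=x^{(m)},\quad\hat y:=(1+\nu)\lambda^{(m)},\quad\hat p:=p-U\delta_m,\quad\hat q:=q+\nu(z-x^{(m)}).$$

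**Theorem 3.4.** *For the projection problem with unit normals, $\mathcal S_1$ is a rough solver using at most $N:=10^4(\chi\ell)^4$ sweeps. The resulting table satisfies*

$$\|\xi_n-P_K(x)\|\le4\cdot2^{-n/(2N)}\|x-P_K(x)\|$$

*for all $n$, all $x$, and all $c$ for which $K\ne\emptyset$.*

*Proof.* For any $v\in X$ and $\lambda\in\mathbb R^r$,

$$v+A^*\lambda=x'\iff v-x+A^*\big((1+\nu)\lambda\big)=q+\nu(z-v). \tag{3.4.1}$$

Together with Lemma 3.3(1), this shows that the output is a certificate.

Assume (3.0.1). The point $z^\circ=P_{K(p)}(x')$ minimizes $\|v-x-q\|^2+\nu\|v-z\|^2$ over $v\in K(p)$, while $\bar z$ minimizes the first term alone. Hence $\|z^\circ-z\|\le\|\bar z-z\|\le R$.

By (3.4.1) there is a certificate $(z^\circ,y^\circ;p,q+\nu(z-z^\circ))$. Apply Theorem 2.2 to $(\bar z,\bar y;p,q)$ and this certificate. It shows that $y^\circ$ can be chosen with $\|y^\circ-\bar y\|\le\chi\nu R$. Then $\lambda^\circ:=y^\circ/(1+\nu)$ is a multiplier for $P_{K(p)}(x')$. Since $\bar y\ge0$, we have $\|y^+-\bar y\|\le\omega R$, and so

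$$\|\lambda^{(0)}-\lambda^\circ\|\le(\omega R+\chi\nu R)/\nu=11\chi R.$$

Lemma 3.3(2) now gives

$$\chi\|\hat p-p\|\le\chi\ell\|\delta_m\|\le11\chi^2\ell^2R/\sqrt{N_1}\le R/9 .$$

By Corollary 2.3(2), applied to $K(p)$ and $x'$, we have $\|x^{(m)}-z^\circ\|\le R/9$. Thus $\chi\|\hat q-q\|\le\chi\nu\cdot\frac{10}9R=\omega R/9$, and (3.0.2) holds.

One extra sweep forms the starting iterate and one forms $\hat p$. Since $\chi\ell\ge1$, we have $N_1+3\le N$. The error bound follows from Corollary 3.2. ∎

## 4 The Best Possible Rate

The exponent in Theorem 3.4 can be improved substantially. To say what is best possible we need a class of methods.

Let $H_i:=\{z\mid\langle z,f_i\rangle=c_i\}$, and let $[t]\in\{1,\dots,r\}$ be congruent to $t$ modulo $r$. Put $V_0:=\{0\}$ and

$$V_t:=\begin{cases}V_{t-1}&\text{if }x+V_{t-1}\subset H_{[t]},\\ V_{t-1}+\operatorname{span}\{f_{[t]}\}&\text{otherwise.}\end{cases}$$

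A **sweeping method** is one whose output after $n$ sweeps lies in $x+V_{nr}$. It may carry any number of points and choose its coefficients in any way. The only restriction is that it does not move along $f_i$ as long as every point it could have reached lies on $H_i$.

Dykstra's algorithm and its relaxed, simultaneous, and accelerated forms are sweeping methods. So are the tables in this paper. Indeed, by induction all their points lie in $x+V_t$, all their vectors $q$ lie in $V_t$, and the $i$th coordinates of $y$ and $p$ vanish until $f_i$ has been admitted.

**Theorem 4.1.** (1) *There is a rough solver $\mathcal S_2$ using at most $41\kappa$ sweeps. In the projection problem the resulting table satisfies*

$$\|\xi_n-P_K(x)\|\le4e^{-n/(120\kappa)}\|x-P_K(x)\| \tag{4.1.1}$$

*for all $n$, all $x$, and all $c$ for which $K\ne\emptyset$. The $n$th sweep is shared by at most $1+n/(100\kappa)$ runs. Relative error $2^{1-k}$ is reached with at most $82\kappa k$ sweeps and total work at most $41\kappa k^2$.*

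(2) *For every $\kappa\ge2$ and $n\ge2$ there are half-spaces whose unit normals have condition number $\kappa$, and a point $x\notin K$, such that the output $\xi$ of any sweeping method after $n$ sweeps satisfies*

$$\|\xi-P_K(x)\|\ge\Big(\frac{\kappa-1}{\kappa+1}\Big)^n\|x-P_K(x)\|\ge e^{-3n/\kappa}\|x-P_K(x)\|. \tag{4.1.2}$$

We construct $\mathcal S_2$ for the general problem (2.0.2). It is the primal-dual iteration of Chambolle and Pock [7], viewed as a proximal point method [15] and combined with Halpern's iteration as in [19]. We need the following result.

**Lemma 4.2.** (Lieder [18]) *Let $T$ be a nonexpansive map of a Hilbert space with a fixed point $\bar u$, and let $u_{m+1}=\frac1{m+2}u_0+\frac{m+1}{m+2}Tu_m$. Then $\|u_m-Tu_m\|\le2\|u_0-\bar u\|/(m+1)$.*

Fix $p$, $q$, and $\omega$. Put $a:=\|A\|$, $\sigma:=\omega/(2a)$, and $\tau:=1/(2a\omega)$. For $u=(z,y)$ define $Ju:=(\hat z,\hat y)$ by

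$$\hat y_i:=\big(I+\sigma(\partial g_i)^{-1}\big)^{-1}\big(y_i+\sigma(\langle z,f_i\rangle-p_i)\big),\qquad \hat z:=\frac{z+\tau\big(w+q-A^*(2\hat y-y)\big)}{1+\tau\mu}. \tag{4.2.1}$$

This takes one sweep. For half-spaces the first formula is

$$\hat y_i=\big(y_i+\sigma(\langle z,f_i\rangle-c_i-p_i)\big)^+,$$

a simultaneous form of (3.2.1). Rearranging (4.2.1) shows that $(\hat z,\hat y;\hat p,\hat q)$ is a certificate, where

$$\hat p:=p+A(\hat z-z)+\frac{\hat y-y}\sigma,\qquad\hat q:=q-\frac{\hat z-z}\tau-A^*(\hat y-y). \tag{4.2.2}$$

The solver $\mathcal S_2$ starts from the given pair $u_0=(z,y)$ and applies the iteration of Lemma 4.2 to $T:=2J-I$. With $N_2:=\lceil39\kappa\rceil$, it returns the certificate obtained by applying (4.2.1) and (4.2.2) to $u_{N_2-1}$.

**Lemma 4.3.** *For any problem (2.0.2), $\mathcal S_2$ is a rough solver using $N_2+1\le41\kappa$ sweeps. If its input satisfies (3.0.1), then its output also satisfies*

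$$\|\hat z-z\|\le\tfrac72R,\qquad\|\hat y-y\|\le\tfrac72\omega R. \tag{4.3.1}$$

*Proof.* Define the self-adjoint operator $M(z,y):=(z/\tau+A^*y,\ Az+y/\sigma)$, and write $\|u\|_M^2:=\langle Mu,u\rangle$. Since $2|\langle Az,y\rangle|\le a(\omega\|z\|^2+\|y\|^2/\omega)$,

$$a\big(\omega\|z\|^2+\|y\|^2/\omega\big)\le\|(z,y)\|_M^2\le3a\big(\omega\|z\|^2+\|y\|^2/\omega\big). \tag{4.3.2}$$

Formula (4.2.2) says that

$$M(u-Ju)=(\hat q-q,\ p-\hat p). \tag{4.3.3}$$

If $\Delta$ denotes the difference between any two certificates, then monotonicity of the $\partial g_i$ gives

$$\langle\Delta q,\Delta z\rangle-\langle\Delta p,\Delta y\rangle=\mu\|\Delta z\|^2+\langle\Delta y,A\Delta z-\Delta p\rangle\ge0. \tag{4.3.4}$$

By (4.3.3) and (4.3.4), $\langle M((u-Ju)-(u'-Ju')),Ju-Ju'\rangle\ge0$ for all $u,u'$. Thus $J$ is firmly nonexpansive, and $T$ is nonexpansive, in the norm $\|\cdot\|_M$.

Assume (3.0.1). By (2.0.3) and (4.2.1), $\bar u:=(\bar z,\bar y)$ is a fixed point of $J$. By (4.3.2), $\|u_0-\bar u\|_M^2\le6a\omega R^2$. Lemma 4.2 therefore gives, for $u=u_{N_2-1}$,

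$$\|u-Ju\|_M^2\le6a\omega R^2/N_2^2 .$$

Using (4.3.3) and the dual form of the upper bound in (4.3.2), we obtain

$$\|\hat q-q\|^2/\omega+\omega\|\hat p-p\|^2\le3a\|u-Ju\|_M^2\le18a^2\omega R^2/N_2^2 .$$

Since $9\sqrt{18}<39$ and $\kappa=a\chi$, this implies (3.0.2).

All the $u_m$ and $Ju_m$ lie in the $M$-ball about $\bar u$ of radius $\|u_0-\bar u\|_M$. The lower bound in (4.3.2) then gives $\|\hat z-\bar z\|\le\sqrt6R$ and $\|\hat y-\bar y\|\le\sqrt6\,\omega R$. Since $1+\sqrt6<\frac72$, (4.3.1) follows.

Finally, there are $N_2$ evaluations of $J$ and one further sweep for (4.2.2). ∎

*Proof of Theorem 4.1.* (1) Apply Theorem 3.1 and Corollary 3.2 with $N=41\kappa$, and note that $82/\log2<120$. The $n$th sweep belongs to the $m$th round of runs, where $m=\lceil n/(N_2+1)\rceil$. That round has at most $\lceil m/3\rceil\le1+n/(100\kappa)$ runs.

(2) We adapt the classical Chebyshev argument for linear equations (see [20]). Let $r:=n+1$ and $\beta:=(\kappa^2-1)/(\kappa^2+1)$. Let $\Theta$ be the symmetric tridiagonal $r\times r$ matrix with zero diagonal and off-diagonal entries

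$$1/\sqrt2,\ 1/2,\ \dots,\ 1/2,\ 1/\sqrt2 .$$

With $T_j$ the Chebyshev polynomials, put

$$v(t):=\big(T_0(t)/\sqrt2,\ T_1(t),\ \dots,\ T_{n-1}(t),\ T_n(t)/\sqrt2\big).$$

By the three-term recurrence, the first $n$ coordinates of $\Theta v(t)-tv(t)$ vanish. The last one vanishes for $t=\cos(j\pi/n)$, $j=0,\dots,n$, so these numbers are the eigenvalues of $\Theta$.

Hence $G:=I-\beta\Theta$ has unit diagonal and extreme eigenvalues $1\pm\beta$. It is the Gram matrix of independent unit vectors $f_1,\dots,f_r$, whose condition number is $\sqrt{(1+\beta)/(1-\beta)}=\kappa$.

Take $x=0$ and $c=(0,\dots,0,-1)$, and let $y:=-G^{-1}c$. The first $n$ coordinates of $Gv(1/\beta)$ vanish, so $y$ is a multiple of the positive vector $v(1/\beta)$. The multiple is positive because $y_r=(G^{-1})_{rr}>0$. Since $A(-A^*y)=c$, it follows that $x_\infty=-A^*y$. Equivalently, $x_\infty=-\varphi_r$, where $\{\varphi_i\}$ is the basis dual to $\{f_i\}$.

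The first sweep admits only $f_r$. Since $G$ is tridiagonal, each later sweep admits only the next lower index. Thus

$$V_{nr}=\operatorname{span}\{f_2,\dots,f_r\}=\varphi_1^\perp .$$

Now $\langle\varphi_i,\varphi_j\rangle=(G^{-1})_{ij}$, and $\|\varphi_1\|=\|\varphi_r\|$ by the symmetry of $\Theta$ under reversal of the indices. Therefore

$$\frac{d(x_\infty,V_{nr})}{\|x_\infty\|}=\frac{|\langle\varphi_1,\varphi_r\rangle|}{\|\varphi_r\|^2}=\frac{y_1}{y_r}=\frac1{T_n(1/\beta)} .$$

With $\gamma:=(\kappa-1)/(\kappa+1)$ we have $1/\beta=\frac12(\gamma+\gamma^{-1})$, so that $T_n(1/\beta)=\frac12(\gamma^n+\gamma^{-n})\le\gamma^{-n}$. Finally, $\kappa\log(1/\gamma)$ decreases with $\kappa$ and equals $2\log3<3$ at $\kappa=2$. This proves (4.1.2). ∎

## 5 Applications

**Isotone Regression.**

Consider a directed graph with $m$ vertices and maximal degree $\delta$. We seek the best approximation to $x\in\mathbb R^m$ among the vectors with $z(i)\le z(j)$ for every arc $(i,j)$. The normals are differences of coordinate vectors. They are dependent whenever the underlying graph has a cycle, as for arrays increasing along rows and columns.

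The span of the normals consists of the vectors with mean zero on each component, and the bases are the spanning forests. On a tree with at most $m$ vertices, the oscillation of $z$ is at most $\sqrt m$ times the norm of its edge differences. A vector of mean zero on that tree has norm at most $\sqrt m/2$ times its oscillation. Hence $\chi\le m/2$. Also $\|A\|^2\le2\delta$, so

$$\kappa\le m\sqrt{\delta/2}.$$

Thus $O(m\sqrt\delta\log(1/\varepsilon))$ sweeps give relative accuracy $\varepsilon$, for every partial order and all data.

**Quadratic Programming.**

Let $Q$ be a symmetric positive definite matrix. Minimizing $\frac12\langle Qz,z\rangle+\langle b,z\rangle$ subject to $Az\le c$ amounts to projecting $-Q^{-1}b$ in the inner product $\langle Q\cdot,\cdot\rangle$, with normals $Q^{-1}f_i$ (see [11]). The change of inner product multiplies $\kappa$ by at most $(\|Q\|\|Q^{-1}\|)^{1/2}$.

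Theorem 4.1 therefore gives one iteration count, for a prescribed relative error in the $Q$-norm, which is valid for every $b$ and every feasible $c$. No Slater point, independence of the active constraints, or strict complementarity is needed. This is the form of guarantee required when the same matrices are used repeatedly with changing data, as in model predictive control.

**Linear Programming.**

Take $\mu=0$ in (2.0.2), with $g_i$ the indicator function of $(-\infty,c_i]$.

**Theorem 5.1.** *Suppose $c\ne0$, $w\ne0$, and the program $\max\{\langle w,z\rangle\mid Az\le c\}$ has a finite optimal value $v^*$. Let $k\ge1$ and $\varepsilon=2^{-k}$. With at most $82\kappa k$ sweeps and total work at most $41\kappa k^2$, one obtains an exact primal-dual optimal pair $(z,y)$ for a program with the same matrix and with data $c+p$ and $w+q$, where*

$$\|p\|\le\varepsilon\|c\|,\qquad\|q\|\le\varepsilon\|w\|. \tag{5.1.1}$$

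*Moreover, $|\langle w,z\rangle-v^*|\le23\,\varepsilon\chi\|c\|\|w\|$.*

*Proof.* Let $\tilde z$ be feasible, and let $\tilde y\ge0$ satisfy $A^*\tilde y=w$. Then $(\tilde z,0;0,-w)$ and $(0,\tilde y;-c,0)$ are certificates. Theorem 2.2 gives a certificate $(z^*,y^*;0,0)$ with $\|z^*\|\le\chi\|c\|$ and $\|y^*\|\le\chi\|w\|$.

Apply Theorem 3.1 with $\mathcal S_2$, $z^0=0$, $y^0=0$, $R_0=\chi\|c\|$, and $\omega_0=\|w\|/\|c\|$. The entry $E_{kk}=(z,y;p,q)$ satisfies (5.1.1).

Sum (4.3.1) along the chain $z_{kk},z_{k-2,k+1},\dots$, with $R$ given by (3.1.3). This yields

$$\|z\|\le\tfrac72\cdot\tfrac92\big(\tfrac12+\tfrac18+\cdots\big)R_0\le11\chi\|c\|.$$

Similarly $\|y\|\le11\chi\|w\|$. Finally,

$$\langle w,z\rangle=\langle y^*,Az\rangle\le v^*+\langle y^*,p\rangle$$

and

$$v^*=\langle A^*y-q,z^*\rangle\le\langle y,c\rangle-\langle q,z^*\rangle=\langle w,z\rangle+\langle q,z-z^*\rangle-\langle y,p\rangle .$$

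The last assertion follows from these inequalities and (5.1.1). ∎

Here the algorithm uses $\chi$ only to set the run length $N_2$. Its output is always a certificate, and (5.1.1) can be checked directly. If $\chi$ is unknown, one may therefore double $N_2$ until the check succeeds, which costs only a constant factor.

To compare with [8], let $A$ have $d$ columns and full column rank. Every entry of every $A_B^{-1}$ is bounded by the circuit imbalance $\eta$ of the matrix $(A^*\mid-I)$, that is, the largest ratio of absolute values of two nonzero entries in a kernel vector of minimal support. Thus $\chi\le d\eta$, and the work in Theorem 5.1 is $O(d\|A\|\eta\log^2(1/\varepsilon))$. For totally unimodular matrices $\eta=1$.

**Separable Convex Programming.**

Theorem 3.1 and Lemma 4.3 use no smoothness or growth condition on the $g_i$. Taking $R_0=R_1$ and $\omega_0=R_2/R_1$ in them gives the following.

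**Theorem 5.2.** *Let the $g_i$ be closed proper convex functions on $\mathbb R$ whose proximal maps can be evaluated. Suppose (2.0.2) has a primal-dual solution with $\|z^*-z^0\|\le R_1$ and $\|y^*-y^0\|\le R_2$, where $R_1,R_2>0$ are given. Then, for $k\ge1$, at most $82\kappa k$ sweeps and total work at most $41\kappa k^2$ produce a certificate with*

$$\|p\|\le2^{-k}R_1/\chi,\qquad\|q\|\le2^{-k}R_2/\chi .$$

This covers regression with any convex loss, total variation denoising on graphs, and, through their duals, network flows with convex costs and the linear programs with bounded variables treated in [8]. In each case the number of sweeps needed to gain one digit of backward accuracy is determined by the matrix alone.
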